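# Minimal Points That Survive Convex but Not Star-Shaped Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a minimal point of a closed bounded convex set is stable under convex Hausdorff perturbations. We ask whether it is stable under star-shaped ones. For a Hilbert space ordered by a solid normal cone, and for perturbed sets with the containment property, this holds for all sets and points exactly when the cone has a bounded base. In a nonseparable ordered Banach space we construct a convex body whose minimal set converges under every closed convex perturbation, while star-shaped sets whose kernels contain the body lose all but a nowhere dense part of it.

## 1. Introduction

A basic question of vector optimization is whether the minimal points of a set can be recovered from those of nearby sets [1]. Bednarczuk [2, 3] proved that they can when the perturbed sets have the domination property and the strictly minimal points of the limit are dense in its minimal set. Miglierina and Molho [4] proved lower convergence for convex sets, either for cones with a weakly compact base or at strictly minimal points. Hu [5] showed that in these results the approximating sets need only be star-shaped, provided that the minimal point is a limit of points of their kernels. The gap between minimality and strict minimality was studied by Casini and Miglierina [6] and by Daniilidis et al. [7]. By [7], there is no gap for a weakly compact convex set and a cone with a bounded base, but there can be one for other cones.

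When the kernels converge to the whole limit set, the conclusions of [5] are the same as those for convex sets. We ask whether this agreement is a general law. *If a minimal point of a convex set survives all convex perturbations, must it survive the star-shaped perturbations whose kernels contain the set?* We have not found this question in the literature. The results above cannot decide it, because their hypotheses protect a point against both kinds of perturbation.

We treat closed bounded convex sets, cones with nonempty interior, and Hausdorff convergence. The answer is yes if the cone has a bounded base and the perturbed sets have the generalized domination property (Theorem 8). For perturbed sets with the containment property, it is no whenever the cone is normal and contains a copy of the unit vector basis of $\ell_2$ (Theorem 10). This covers the usual orders of $C[0,1]$ and $\ell_\infty$, and it leads to a characterization among the normal cones of Hilbert spaces (Corollary 11). In a suitable nonseparable space the answer is no even when the convex perturbations are unrestricted (Theorem 14). There the minimal sets converge along all convex perturbations although the strictly minimal points are nowhere dense in the minimal set, so none of the criteria above applies.

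Several ideas are borrowed. The tilting in Theorem 8 is a variant of the method of dilating cones [8]. Lemma 9 uses the kind of Ramsey argument behind Schreier unconditionality [9]. The obstruction in Theorem 10 is related to the isoperimetric obstructions to partitions of unity found by Zahradník [10] and Nowak [11]. Lemma 13 is Day's argument [12] against strictly convex renormings.

## 2. Preliminaries and Notations

Throughout, $X\neq\{0\}$ is a real Banach space, $\mathscr B_\rho$ is its closed ball of radius $\rho$ about $0$, and $K$ is a pointed, closed, convex cone with $\operatorname{int}K\ne\emptyset$. We write $x\le y$ if $y-x\in K$, and $K^*$ for the dual cone. We fix $e$ with $e+\mathscr B_1\subset K$, so that $x\le\|x\|e$ for all $x$. The cone is *normal* if, for some $c$, $0\le x\le y$ implies $\|x\|\le c\|y\|$. It has a *bounded base* if and only if some $f\in X^*$ satisfies $f(k)\ge\|k\|$ on $K$.

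The Hausdorff distance is denoted by $h$, and the Kuratowski–Painlevé lower and upper limits by $\operatorname{Li}$ and $\operatorname{Ls}$. The kernel $\ker A$ consists of the $z\in A$ with $[z,x]\subset A$ for all $x\in A$. We write $\chi_G$ for the indicator of $G$, and $\chi_n=\chi_{\{n\}}$.

**Definition 1.** A point $a\in A$ is *minimal*, $a\in\operatorname{Min}A$, if $A\cap(a-K)=\{a\}$. It is *strictly minimal*, $a\in\operatorname{StMin}A$, if for each $\varepsilon>0$ there is $\delta>0$ with $(A-a)\cap(\mathscr B_\delta-K)\subset\mathscr B_\varepsilon$.

**Definition 2** (see [3, 5]). A set $A$ has the *domination property* (DP) if $A\subset\operatorname{Min}A+K$, and the *generalized domination property* (GDP) if $A\subset\operatorname{cl}\operatorname{Min}A+K$. It has the *containment property* (CP) if for each $\varepsilon>0$ there is $\gamma>0$ such that
$$y\in A,\quad \operatorname{dist}(y,\operatorname{Min}A)\ge\varepsilon\quad\Longrightarrow\quad y+\mathscr B_\gamma\subset\operatorname{Min}A+K .$$
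Each of DP and CP implies GDP.

**Definition 3.** For a nonempty bounded set $C$ and $\varepsilon>0$, put
$$\tau_C(x)=\sup\{s\in\mathbb R: x-se\in C+K\},\qquad \operatorname{Min}_\varepsilon C=\{y\in C:\tau_C(y)\le\varepsilon\}.$$

*Remark 4.* Up to signs, $\tau_C$ is the usual nonlinear scalarization function [13]. The following facts are immediate. The function $\tau_C$ is finite and nondecreasing for $\le$. It is nonnegative on $C$ and zero on $\operatorname{Min}C$. Moreover,
$$\tau_C(x+se)=\tau_C(x)+s,\qquad |\tau_C(x)-\tau_{C'}(x')|\le h(C,C')+\|x-x'\|. \tag{1}$$
If $C$ has CP, then $h(\operatorname{Min}_\varepsilon C,\operatorname{Min}C)\to0$ as $\varepsilon\to0$.

**Definition 5.** Let $A$ be nonempty, closed, bounded, and convex. Consider sequences of closed bounded sets $A_n$ with $h(A_n,A)\to0$. Such a sequence is a *convex approximation* of $A$ if every $A_n$ is convex. It is a *star-shaped approximation* if $A\subset\ker A_n$ for every $n$.

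Let P be GDP or CP. A point $a\in\operatorname{Min}A$ is *convex P-stable* if $a\in\operatorname{Li}(\operatorname{Min}A_n)$ for every convex approximation by sets with P. We define *star P-stable* points in the same way.

For a star-shaped approximation, $\ker A_n\to A$, which is the most favorable case of the kernel condition in [5]. Since $A$ is bounded and the sets $A_n$ are connected, Attouch–Wets convergence would give the same notions.

We collect the known results that we use.

**Lemma 6.**

(a) *A pointed closed convex cone in a separable Banach space admits a continuous linear functional that is positive at each of its nonzero points* [14].

(b) *If $K$ is normal, there is $c$ such that each $g\in X^*$ equals $f-f'$ with $f,f'\in K^*$ and $\|f\|\le c\|g\|$* [14].

(c) *If $K$ has a bounded base, every closed bounded set has DP* (the Bishop–Phelps lemma [15], applied to a section).

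(d) *Give $\{-1,1\}^d$ the uniform probability, and let $0<\theta<1$. Put $N_\theta g(\sigma)=\mathbb E\,g(\sigma')$, where $\sigma'$ arises from $\sigma$ by changing each sign independently with probability $(1-\theta)/2$. Then $\|N_\theta g\|_2\le\|g\|_{1+\theta^2}$* (Bonami [16]).

## 3. Main Results

We begin with the construction that supplies all our star-shaped approximations.

**Proposition 7.** *Let $A$ be nonempty, closed, bounded, and convex. Let $F\subset\operatorname{Min}A$ be closed, with $A\subset\operatorname{cl}(F+K)$. Then*
$$A_n=\operatorname{cl}\bigcup_{v\in F}\operatorname{conv}\bigl(A\cup\{v-e/n\}\bigr)$$
*is a star-shaped approximation of $A$ by sets with CP, and $\operatorname{Min}A_n=F-e/n$. Moreover, $\operatorname{Li}(\operatorname{Min}_{1/n^2}A_n)=F$ and $\operatorname{StMin}A\subset F$.*

*Proof.* Each set in the union is convex and contains $A$, so $A\subset\ker A_n$. Also $A_n\subset A-[0,1/n]e$, so $h(A_n,A)\to0$. Put $F_n=F-e/n$. If $x-se\le v-e/n$ with $x\in A$, $s\le1/n$, and $v\in F$, then $x\le v$. This forces $x=v$ and $s=1/n$. Hence $F_n\subset\operatorname{Min}A_n$.

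Let $R=\operatorname{diam}A+\|e\|$, and let $y=\lambda(v-e/n)+(1-\lambda)x$ with $v\in F$, $x\in A$, and $\lambda\in[0,1]$. Then $\operatorname{dist}(y,F_n)\le(1-\lambda)R$ and
$$y-(1-\lambda)e/n\in A-e/n\subset\operatorname{cl}(F_n+K).$$
Therefore $y-\operatorname{dist}(y,F_n)e/(nR)\in\operatorname{cl}(F_n+K)$. By continuity, this holds for every $y\in A_n$. Since $\operatorname{cl}(F_n+K)+\operatorname{int}K\subset F_n+K$, we get
$$y+b\in F_n+K\qquad\text{if } y\in A_n,\ \ \|b\|<\operatorname{dist}(y,F_n)/(nR).$$
In particular, $\tau_{A_n}(y)\ge\operatorname{dist}(y,F_n)/(nR\|e\|)$. This proves $\operatorname{Min}A_n=F_n$, CP, and the formula for the lower limit.

Finally, let $a\in\operatorname{StMin}A$, and write $a=\lim(v_i+k_i)$ with $v_i\in F$ and $k_i\in K$. Strict minimality gives $v_i\to a$, so $a\in F$. □

For a cone with a bounded base, convex perturbations detect every instability.

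**Theorem 8.** *Let $K$ have a bounded base, let $A$ be closed, bounded, and convex, and let $a\in\operatorname{Min}A$. Suppose that $a\notin\operatorname{Li}(\operatorname{Min}A_n)$ for some sets $A_n$ with GDP and $h(A_n,A)\to0$. Then $a$ is not convex GDP-stable. If $X$ is a Hilbert space, then $a$ is not convex CP-stable.*

*Proof.* Take $f\in X^*$ with $f(k)\ge\|k\|$ on $K$. After passing to a subsequence, $\operatorname{dist}(a,\operatorname{Min}A_n)\ge4r>0$. For $\delta>0$, let $U$ be the isomorphism $Ux=x+\delta f(x)e$, and put $C=U(A)$. Take $\delta$ so small that $\|Ux-x\|\le r/2$ on $A$.

Let $x\in A$ with $\|x-a\|\le2r$. Choose $x_n\in A_n$ tending to $x$, then $m_n\in\operatorname{cl}\operatorname{Min}A_n$ with $m_n\le x_n$, and then $x_n'\in A$ with $x_n'-m_n\to0$. We have
$$\liminf f(x-x_n')\ge\liminf\|x_n-m_n\|\ge2r .$$
Hence $Ux_n'\le Ux-(2\delta r-o(1))e$, and so $\tau_C(Ux)\ge2\delta r$. Thus $\tau_C\ge2\delta r$ on $C\cap(a+\mathscr B_{3r/2})$. By (1), no set $C'$ with $h(C',C)<\min\{\delta r,r/2\}$ has a minimal point in $a+\mathscr B_r$. The set $C$ has DP by Lemma 6(c), and $C\to A$ as $\delta\to0$. This proves the first assertion.

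In a Hilbert space, take $C'=\{g\le\varepsilon\}$, where $g(x)=\operatorname{dist}(x,C)+\varepsilon^2\|x\|^2$. For small $\varepsilon$ we have $h(C',C)\le\varepsilon$, and it remains to check CP. Let $y\in C'$ with $\operatorname{dist}(y,\operatorname{Min}C')\ge\eta$, and choose $m\in\operatorname{Min}C'$ with $m\le y$. Then $g((y+m)/2)\le\varepsilon-\varepsilon^2\eta^2/4$. So $C'$ contains a ball about $(y+m)/2$ whose radius $\gamma$ does not depend on $y$. Hence $y+\mathscr B_\gamma\subset C'+K=\operatorname{Min}C'+K$. □

For the opposite direction we need coordinates in which the order resembles the coordinatewise order.

**Lemma 9.** *Let $K$ be normal and contain a sequence equivalent to the unit vector basis of $\ell_2$. Then there are disjoint finite sets $I_j\subset\mathbb N$ with $|I_j|$ even and $|I_j|\to\infty$, an index $n_0\in I_1$, and an isomorphic embedding $T:\ell_2(M)\to X$, where $M=\bigcup_jI_j$, with the following properties.*

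(i) *$T\xi\le0$ only for $\xi=0$, and $T\chi_n\le\beta_ne$ for a positive null sequence $(\beta_n)$.*

(ii) *For each $\eta>0$ there are $\delta>0$ and $j_0$ such that $\|\xi\|\le3$ and $T\xi\le\delta e$ imply*
$$|\xi_{n_0}|\le\eta,\qquad |I_j|^{-1/2}\sum_{n\in I_j}\xi_n^-\le\eta\quad(j\ge j_0).$$

*Proof.* Let $(k_n)$ be the given sequence, and let $X_0$ be the closed span of $e$ and the $k_n$. Choose $f_0\in X_0^*$ positive on $(K\cap X_0)\setminus\{0\}$, with $f_0(e)=1$. The sequence $\beta_n=f_0(k_n)$ lies in $\ell_2$. After discarding finitely many $k_n$, the formula
$$T\xi=\langle\beta,\xi\rangle e-\sum_n\xi_nk_n$$
defines an isomorphic embedding of $\ell_2$ into $f_0^{-1}(0)$. This gives (i). The sets $\Xi_\delta=\{\xi:\|\xi\|\le3,\ T\xi\le\delta e\}$ are weakly compact and decrease to $\{0\}$. Hence
$$\sup_{\xi\in\Xi_\delta}|\langle\phi,\xi\rangle|\to0\quad\text{as }\delta\to0,\qquad\text{for each }\phi\in\ell_2. \tag{2}$$

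By the Hahn–Banach theorem and Lemma 6(b), there is a constant $c$ with the following property. Each nonempty finite $S\subset\mathbb N$ has a functional $f_S\in K^*$ with $f_S(e)\le c$ such that the nonnegative vector $b^S=(f_S(k_n))_n$ satisfies $\|b^S\|_2\le c$ and $b^S_n\ge|S|^{-1/2}$ on $S$. Applying $f_S$ to $\delta e-T\xi\in K$ gives
$$-\langle b^S,\xi\rangle\le c\delta+c|\langle\beta,\xi\rangle|\qquad(\xi\in\Xi_\delta). \tag{3}$$

Fix an even $d$. Ramsey's theorem gives an infinite set $L$ of integers greater than $d$ and a vector $\phi^d$ with $\|\phi^d\|\le c$ such that $|b^S_n-\phi^d_n|\le1/d$ whenever $n\le d$, $S\subset L$, and $|S|=d$.

Each $b^S$ has at most $c^2d^2$ entries above $1/d$. Choose a $2d$-element subset $L'$ uniformly from the first $N$ elements of $L$. Consider the pairs $(S,n)$ with $S\subset L'$, $|S|=d$, $n\in L'\setminus S$, and $b_n^S>1/d$. Their expected number is at most $\binom{2d}{d}c^2d^3/(N-d)$, so for large $N$ some $L'$ has no such pair. Let $J_d$ consist of $d$ elements of this $L'$. For $G\subset J_d$, choose a $d$-element set $S\subset L'$ with $S\cap J_d=G$, and put $b^{d,G}=b^S$. Then
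$$b^{d,G}_n\ge d^{-1/2}\ \text{ on }G,\qquad b^{d,G}_n\le1/d\ \text{ on }J_d\setminus G,\qquad |b^{d,G}_n-\phi^d_n|\le1/d\ \text{ for }n\le d .$$

Along a subsequence, $\phi^d$ converges coordinatewise to some $\phi\in\ell_2$. From this subsequence choose $d_1<d_2<\cdots$ inductively, and put $I_j=J_{d_j}$ and $M_j=I_1\cup\dots\cup I_j$. For $j\ge2$ we require
$$M_{j-1}\subset[1,d_j],\qquad\|(\phi^{d_j}-\phi)\chi_{M_{j-1}}\|\le\frac1j,\qquad \max_{G\subset I_{j-1}}\|b^{d_{j-1},G}\chi_{(d_j,\infty)}\|\le\frac1j .$$
Let $G\subset I_j$ and $b=b^{d_j,G}$. Estimating separately on $M_{j-1}$, on $I_j$, and on $M\setminus M_j$, we obtain
$$\|b\chi_{M\setminus G}-\phi\chi_M\|\le\varepsilon_j:=2d_j^{-1/2}+2/j+\|\phi\chi_{(d_j,\infty)}\|,$$
and $\varepsilon_j\to0$.

Now let $\xi\in\Xi_\delta$ be supported in $M$, and take $G=\{n\in I_j:\xi_n<0\}$. By (3),
$$d_j^{-1/2}\sum_{n\in I_j}\xi_n^-\le-\langle b,\xi\rangle+\langle b\chi_{M\setminus G},\xi\rangle\le c\delta+c|\langle\beta,\xi\rangle|+|\langle\phi,\xi\rangle|+3\varepsilon_j .$$
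Together with (2), this proves (ii) for any fixed $n_0\in I_1$. □

**Theorem 10.** *Let $K$ be normal and contain a sequence equivalent to the unit vector basis of $\ell_2$. Then there are a weakly compact convex set $A$ with $\operatorname{Min}A=A$ and a point $a\in A$ such that:*

(i) *$a\in\operatorname{Li}(\operatorname{Min}_{\varepsilon_n}C_n)$ for every convex approximation $(C_n)$ of $A$ and every choice of $\varepsilon_n>0$;*

(ii) *$a\notin\operatorname{Li}(\operatorname{Min}_{1/n^2}A_n)$ for some star-shaped approximation $(A_n)$ by sets with CP.*

*In particular, $a$ is convex CP-stable but not star CP-stable.*

*Proof.* We use the objects of Lemma 9. Let $P=I_1\cup I_3\cup\cdots$ and $Q=M\setminus P$. Write the elements of $\ell_2(M)$ as $(w,t)\in\ell_2(P)\oplus\ell_2(Q)$. Let $(x_m)_{m\in Q}$ be dense in the unit ball of $\ell_2(P)$, with each value repeated infinitely often. For a unit vector $v\in\ell_2(P)$ and $r>0$, let $\pi_{v,r}$ be the projection of $\ell_2(Q)$ onto the coordinates $m$ with $\|x_m-v\|\ge r$.

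Let $D$ be the set of $(w,t)$ with $\|w\|\le1$, $\|t\|\le1$, and
$$r^2\|\pi_{v,r}t\|\le2(1-\langle v,w\rangle)\qquad\text{for all unit vectors } v\text{ and all }r>0 . \tag{4}$$
This set is closed and convex, and it contains $(w,0)$ whenever $\|w\|\le1$. Put $A=T(D)$, $w_0=\chi_{n_0}$, and $a=T(w_0,0)$. Lemma 9(i) gives $\operatorname{Min}A=A$. We shall use the inequality $\|v-w\|^2\le2(1-\langle v,w\rangle)$, valid for $\|v\|=1\ge\|w\|$.

*Proof of* (ii). Let $F=T(\{(w,t)\in D:\|t\|=1\})$. This set is closed and misses $a$. By Proposition 7 it suffices to show that $A\subset\operatorname{cl}(F+K)$.

If $(w,t)\in D$ and $\|u\|\le1$, then $((1-\varepsilon)w+\varepsilon u,(1-\varepsilon)t)\in D$ for $0<\varepsilon<1$. Hence the points $(x,t)\in D$ in which $x$ is a value of $(x_m)$ are dense in $D$. Take such a point and any $m$ with $x_m=x$. Choose $\lambda\in[0,2]$ with $\|t+\lambda\chi_m\|=1$.

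We claim that $(x,t+\lambda\chi_m)\in D$. If $\|x-v\|<r$, the left side of (4) has not changed. If $\|x-v\|\ge r$, the right side is at least $r^2$. This proves the claim, and so $T(x,t)+2\beta_me\in F+K$. Now let $m\to\infty$.

*Proof of* (i). Fix $\rho\in(0,1)$. Apply Lemma 9(ii) with $\eta=\rho^3/96$, and write the resulting constant as $3\delta$, where we may assume $\delta\le\rho$. Let $C$ be convex with $h(C,A)<\delta$, and let $0<\gamma<\delta$. It is enough to find $y\in C$ with
$$\|y-a\|\le\rho+5\rho\|T\|,\qquad\tau_C(y)\le2\gamma. \tag{5}$$

Choose $\theta\in(0,1)$ with $2\|T\|\sqrt{1-\theta}\le\gamma$, and put $\kappa=(1-\theta^2)/(1+\theta^2)$. Then choose an odd $j\ge\max\{3,j_0\}$ so large that $d=|I_j|/2$ satisfies $(2/d)^\kappa\le\rho^2$. Split $I_j$ into $d$ pairs. Each $\sigma\in\{-1,1\}^d$ selects one element from every pair; call the selected set $G_\sigma$. Define
$$v_\sigma=\sqrt{1-\rho^2}\,w_0+\rho d^{-1/2}\chi_{G_\sigma},\qquad a_\sigma=T(v_\sigma,0)\in A .$$
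The $v_\sigma$ are unit vectors within $2\rho$ of $w_0$. If $\Delta$ denotes Hamming distance, then
$$\|v_\sigma-v_{\sigma'}\|^2=2\rho^2\Delta(\sigma,\sigma')/d. \tag{6}$$

Since $\tau_A=0$ on $A$, we have $|\tau_C(a_\sigma)|<\delta$. Choose $y_\sigma\in C$ and then $(w_\sigma,t_\sigma)\in D$ with
$$y_\sigma\le a_\sigma-(\tau_C(a_\sigma)-\gamma)e,\qquad\|T(w_\sigma,t_\sigma)-y_\sigma\|<\delta. \tag{7}$$
The vector $\xi=(w_\sigma-v_\sigma,t_\sigma)$ satisfies $\|\xi\|\le3$ and $T\xi\le3\delta e$. Hence
$$1-\langle v_\sigma,w_\sigma\rangle\le|\xi_{n_0}|+d^{-1/2}\sum_{n\in I_j}\xi_n^-\le3\eta=\rho^3/32 .$$
It follows that $\|w_\sigma-v_\sigma\|\le\rho$ and, by (4), that $\|\pi_{v_\sigma,\rho/4}t_\sigma\|\le\rho$. Put $s(\sigma)=t_\sigma-\pi_{v_\sigma,\rho/4}t_\sigma$. Then
$$\|s(\sigma)\|\le1,\qquad\|(w_\sigma,t_\sigma)-(w_0,s(\sigma))\|\le4\rho. \tag{8}$$

The coordinate $s_m(\sigma)$ vanishes unless $\|x_m-v_\sigma\|<\rho/4$. By (6), the support of the function $s_m$ has Hamming diameter less than $d/8$. By Chebyshev's inequality, it has probability at most $2/d$. Lemma 6(d) and Hölder's inequality give
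$$\|N_\theta s_m\|_2^2\le\|s_m\|_{1+\theta^2}^2\le(2/d)^\kappa\|s_m\|_2^2 .$$
Summing over $m$ shows that the mean of $\|N_\theta s(\sigma)\|^2$ is at most $\rho^2$. Fix $\sigma$ with $\|N_\theta s(\sigma)\|\le\rho$.

With $\sigma'$ as in Lemma 6(d), put $y=\mathbb E\,y_{\sigma'}$. This point belongs to $C$ because $C$ is convex. The first inequality in (5) follows from (7) and (8). By (1) and (7),
$$y_{\sigma'}\le a_\sigma-\bigl(\tau_C(a_\sigma)-\gamma-2\|a_{\sigma'}-a_\sigma\|\bigr)e .$$
Average this inequality and apply $\tau_C$. Using (6), we get
$$\tau_C(y)\le\gamma+2\,\mathbb E\|a_{\sigma'}-a_\sigma\|\le\gamma+2\|T\|\sqrt{1-\theta}\le2\gamma .$$
This proves (5), and hence (i).

Finally, if the $C_n$ have CP, Remark 4 lets us choose $\varepsilon_n$ with $h(\operatorname{Min}_{\varepsilon_n}C_n,\operatorname{Min}C_n)\le1/n$. Then (i) gives $a\in\operatorname{Li}(\operatorname{Min}C_n)$. □

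**Corollary 11.** *Let $X$ be a Hilbert space, and let $K$ be normal with nonempty interior. The following are equivalent:*

(i) *$K$ has a bounded base;*

(ii) *every convex CP-stable minimal point of every closed bounded convex set is star CP-stable.*

*Proof.* Theorem 8 shows that (i) implies (ii). Suppose that (i) fails. By separation, $0$ is in the closed convex hull of the unit vectors of $K$, and hence of countably many of them. Let $X_1$ be the closed span of these vectors, and let $f_0\in X_1^*$ be positive on $(K\cap X_1)\setminus\{0\}$. There are unit vectors $k_n\in K\cap X_1$ with $f_0(k_n)\to0$. Every weak cluster point of $(k_n)$ lies in $K\cap f_0^{-1}(0)=\{0\}$. So $(k_n)$ is weakly null, and a subsequence is equivalent to an orthonormal sequence. By Theorem 10, (ii) fails. □

*Example 12.* The cone $\{(t,s)\in\ell_2\times\mathbb R:s\ge\|t^-\|\}$ is normal, has nonempty interior, and contains the vectors $(\chi_n,0)$. Thus Theorem 10 applies in a separable Hilbert space.

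It also applies to $C[0,1]$ with the pointwise order. The positive part of the unit ball of $\ell_2$ is convex, and it is compact and metrizable in the weak topology. It is therefore the image of a weakly continuous path $x\mapsto(k_n(x))_n$ on $[0,1]$. The functions $k_n$ are nonnegative, and $\|\sum\xi_nk_n\|_\infty=\max\{\|\xi^+\|,\|\xi^-\|\}$. Restricting them to the rationals gives such a sequence in $\ell_\infty$.

We now remove every condition on the convex perturbations, at the price of separability. Let $\omega_1$ be the first uncountable ordinal. Let $W_0$ be the space of bounded, countably supported real functions on $\omega_1$, with the supremum norm, and let $B$ be its closed unit ball. If $u\in B$ vanishes on $[\alpha,\omega_1)$, put
$$\Phi(u,\alpha)=\{v\in B:v=u\text{ on }[0,\alpha)\}.$$

**Lemma 13** (Day). *Every bounded convex function $g$ on $B$ is constant on some $\Phi(u,\alpha)$ with $\alpha<\omega_1$.*

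*Proof.* Start with $\Phi_0=B=\Phi(0,0)$. Given $\Phi_n=\Phi(u_n,\alpha_n)$, let $\mu_n=\sup g(\Phi_n)$. Choose $u_{n+1}\in\Phi_n$ with $g(u_{n+1})\ge\mu_n-2^{-n}$, and choose $\alpha_{n+1}>\alpha_n$ beyond its support. The set $\Phi_{n+1}=\Phi(u_{n+1},\alpha_{n+1})\subset\Phi_n$ is symmetric about $u_{n+1}$. For $v\in\Phi_{n+1}$,
$$\mu_n\ge g(v)\ge2g(u_{n+1})-g(2u_{n+1}-v)\ge\mu_n-2^{1-n}.$$
Hence $g$ is constant on $\bigcap_n\Phi_n$. This intersection is $\Phi(u,\sup_n\alpha_n)$, where $u$ is the pointwise limit of the $u_n$. □

**Theorem 14.** *There are a nonseparable Banach space $X$, a normal cone $K$ with nonempty interior, and a closed bounded convex set $A$ with nonempty interior such that:*

(i) *$\operatorname{Li}(\operatorname{Min}C_n)=\operatorname{Ls}(\operatorname{Min}C_n)=\operatorname{Min}A$ for every convex approximation $(C_n)$ of $A$;*

(ii) *for some star-shaped approximation $(A_n)$ by sets with CP, the sets $\operatorname{Min}A_n$ converge in the Hausdorff distance to a closed nowhere dense subset $F$ of $\operatorname{Min}A$, and $\operatorname{StMin}A\subset F$.*

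*In particular, the points of $\operatorname{Min}A\setminus F$ are convex GDP-stable but not star GDP-stable.*

*Proof.* Let $W$ be the $c_0$-sum of countably many copies of $W_0$. Its elements are written $w=(w_l)_{l\ge1}=(w_{l,\alpha})$. Let $L_2=L_2([0,1]^{\omega_1})$, with the product probability. Let $E_\alpha$ be conditional expectation with respect to the coordinates below $\alpha$. Each $t\in L_2$ depends on countably many coordinates, so $E_\alpha t=t$ for all large $\alpha<\omega_1$. Put
$$q(t)=\|t^-\|_2+\|t^+\|_1 .$$
The function $q$ is sublinear, $\|t\|_1\le q(t)\le2\|t\|_2$, and $q(E_\alpha t)\le q(t)$. Below, $\|t\|$ means $\|t\|_2$.

Let $X=W\times L_2\times\mathbb R$ with the sum norm, and let $K=\{(w,t,s):s\ge\|w\|+q(-t)\}$. Thus
$$(w',t',s')\le(w,t,s)\iff s-s'\ge\|w'-w\|+q(t'-t). \tag{9}$$
The cone is closed, convex, and pointed, and we may take $e=(0,0,2)$. It is normal: if $0\le(w,t,s)\le(w',t',s')$, then each of $|s|$, $\|w\|$, $\|t^+\|$, and $\|(t-t')^-\|$ is at most $s'$.

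Define the convex functions
$$\psi_l(w,t)=\max\Bigl\{1,\ \sup_{\alpha<\omega_1}\bigl(l|w_{l,\alpha}|+\|(E_\alpha t)^+\|\bigr)\Bigr\},\qquad\psi=\sum_{l\ge1}2^{-l-3}\psi_l .$$
Jensen's inequality gives $\psi_l(w,t')\ge\psi_l(w,t)-q(t'-t)$. Since $\psi_l$ is $l$-Lipschitz in $w$,
$$\psi(w',t')\ge\psi(w,t)-\tfrac14\|w'-w\|-\tfrac18q(t'-t). \tag{10}$$
In particular, $\psi$ is $\frac14$-Lipschitz. Also $\psi\le3/8$ when $\|w\|,\|t\|\le1$. Put
$$A=\{(w,t,s):\|w\|\le1,\ \|t\|\le1,\ \psi(w,t)\le s\le1\}.$$
By (9) and (10), $\operatorname{Min}A$ consists of the points of $A$ with $s=\psi(w,t)$. At all other points of $A$ we have $\tau_A>0$.

*Proof of* (ii). Let $F$ be the part of $\operatorname{Min}A$ on which $\|t\|=1$. It is closed and nowhere dense in $\operatorname{Min}A$. Given $(w,t,s)\in A$, choose $\beta<\omega_1$ such that $w_{l,\alpha}=0$ for all $l$ and all $\alpha>\beta$. For $0<\varepsilon<1$, let $p$ be $\varepsilon^{-1}$ times the indicator of the event that coordinate $\beta$ is less than $\varepsilon^2$. Then $\|p\|=1$ and $q(p)=\varepsilon$, and $E_\alpha p=\varepsilon$ for $\alpha\le\beta$.

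Choose $\lambda\in[0,2]$ with $\|t+\lambda p\|=1$. When $t$ is replaced by $t+\lambda p$, the terms of $\psi_l$ with $\alpha\le\beta$ increase by at most $2\varepsilon$. Those with $\alpha>\beta$ remain at most $1$. So $\psi(w,t+\lambda p)\le\psi(w,t)+\varepsilon$, and (9) gives $(w,t,s+3\varepsilon)\in F+K$. Hence $A\subset\operatorname{cl}(F+K)$, and Proposition 7 applies.

*Proof of* (i). By (1), $\tau_A$ vanishes on $\operatorname{Ls}(\operatorname{Min}C_n)\subset A$. Hence this upper limit lies in $\operatorname{Min}A$.

Lower limits are closed. So it remains to approximate $a=(w^0,t^0,\psi(w^0,t^0))$ when $\|w^0\|<1$, $\|t^0\|<1$, and $w_l^0=0$ for all large $l$. Choose $r>0$ with $\|w^0\|,\|t^0\|\le1-3r$. Take any integer $m\ge1/r$ with $w^0_m=0$. We show that, for all small $\delta$, each closed convex $C$ with $h(C,A)<\delta$ has a minimal point within $5/m+\delta$ of $a$. Since $m$ can be arbitrarily large, this will finish the proof.

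*Step 1: choice of $\delta$.* We take $\delta\le r/8$ so small that, for $b\in L_2$,
$$q(b-t^0)\le6\delta,\quad\|b^+\|\le\|(t^0)^+\|+2^{m+5}\delta\quad\Longrightarrow\quad\|b-t^0\|\le1/m. \tag{11}$$
To see that this is possible, let $b_i$ satisfy the two hypotheses with $\delta_i\to0$. Since $b_i^-\le(t^0)^-+(b_i-t^0)^-$, we have $\limsup\|b_i\|\le\|t^0\|$. Also $b_i\to t^0$ in $L_1$, and therefore weakly in $L_2$. It follows that $b_i\to t^0$ in $L_2$.

*Step 2: a value function.* Define the convex function
$$V(w)=\inf\{s+\tfrac12q(t-t^0):(w,t,s)\in C\}.$$
When $V(w)$ is finite, the infimum is attained, because the fiber of $C$ over $w$ is a closed bounded convex subset of a Hilbert space. We call the points of $C$ that attain it *optimal over $w$*.

Each $(w,t,s)\in C$ satisfies $s\ge\psi(w,t)-\delta$. By (10),
$$s+\tfrac12q(t-t^0)\ge\psi(w,t^0)-\delta+\tfrac38q(t-t^0).$$
If $\|w\|\le1-r$, the ball of radius $\delta$ about $(w,t^0,\psi(w,t^0)+\delta)$ lies in $A$. By the separation theorem, its center lies in $C$. Thus, for $\|w\|\le1-r$, we have $|V(w)-\psi(w,t^0)|\le\delta$, and every point that is optimal over $w$ satisfies
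$$q(t-t^0)\le6\delta,\qquad\psi(w,t)-\delta\le s\le\psi(w,t^0)+\delta. \tag{12}$$

*Step 3: optimal points are minimal.* Let $\|w\|\le1-2r$ and $w'\ne w$. Put $w''=w-r(w'-w)/\|w'-w\|$. By convexity,
$$\frac{V(w')-V(w)}{\|w'-w\|}\ge\frac{V(w)-V(w'')}{r}\ge-\frac{2\delta+r/4}{r}\ge-\frac12 .$$
Consequently, if $(w,t,s)$ is optimal over $w$, every $(w',t',s')\in C$ satisfies
$$s-s'\le\tfrac12\|w'-w\|+\tfrac12q(t'-t).$$
Comparison with (9) shows that $(w,t,s)\in\operatorname{Min}C$.

*Step 4: averaging.* For $v\in B$, let $w[v]$ be $w^0$ with its $m$th component replaced by $v/m$. Then $\|w[v]-w^0\|\le1/m$ and $\|w[v]\|\le1-2r$. By Lemma 13, $v\mapsto V(w[v])$ is constant on some $\Phi(u,\alpha_0)$.

Choose $\alpha_1>\alpha_0$ with $E_{\alpha_1}t^0=t^0$. Given $\alpha_j$, put $w^j=w[u+\chi_{\alpha_j}]$, and let $(w^j,t^j,s^j)$ be optimal over $w^j$. Then choose $\alpha_{j+1}>\alpha_j$ with $E_{\alpha_{j+1}}t^j=t^j$. Put $b^j=E_{\alpha_j}t^j$.

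By (12), $q(b^j-t^0)\le6\delta$ and $\psi(w^j,t^j)\le\psi(w^j,t^0)+2\delta$. Every $l$ satisfies $\psi_l(w^j,t^j)\ge\psi_l(w^j,t^0)-6\delta$. Hence
$$2^{-m-3}\bigl(\psi_m(w^j,t^j)-\psi_m(w^j,t^0)\bigr)\le3\delta .$$
Now $\psi_m(w^j,t^0)\le1+\|(t^0)^+\|$, while the term $\alpha=\alpha_j$ gives $\psi_m(w^j,t^j)\ge1+\|(b^j)^+\|$. Therefore (11) applies, and $\|b^j-t^0\|\le1/m$. The remainders
$$t^j-b^j=(E_{\alpha_{j+1}}-E_{\alpha_j})t^j$$
are mutually orthogonal and have norm at most $2$.

Let $(\bar w,\bar t,\bar s)\in C$ be the average of the points $(w^j,t^j,s^j)$, $1\le j\le m^2$. Since $\Phi(u,\alpha_0)$ is convex, $V(\bar w)=V(w^j)$ for all $j$. By convexity of $q$, the average is optimal over $\bar w$. It is therefore minimal in $C$, by Step 3. Finally,
$$\|\bar w-w^0\|\le\frac1m,\qquad\|\bar t-t^0\|\le\frac3m,\qquad|\bar s-\psi(w^0,t^0)|\le\frac1m+\delta,$$
where the last inequality uses (12) and the Lipschitz bound for $\psi$. This is the required minimal point. □

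*Remark 15.* In Theorem 14, $\operatorname{Li}(\ker A_n)=A$ and the convergence is in the Hausdorff distance. So even under these hypotheses, the strictly minimal points in [5, Theorem 21] cannot be replaced by the points that survive all convex perturbations. Theorem 14 also shows that density of the strictly minimal points, the condition used in [2, 3], is not necessary for lower convergence along convex sets.

*Remark 16.* Theorem 10 gives exact minimal points only for convex perturbations with CP. For the others it gives $\varepsilon$-minimal points for every $\varepsilon>0$. We do not know whether a point can be convex GDP-stable without being star GDP-stable in a separable space. Lemma 13 has no analogue there, since separable spaces have equivalent strictly convex norms.
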